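# Hidden from Self-Play: The Exact Limit of Learning Global Nash Equilibrium from Per-Agent Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play (SP) with decentralized learning can settle on a local Nash equilibrium (NE) of a two-team game. Xu et al. (2023) proved this for one class of update rules under random initialization and proposed cross-play as a remedy. This leaves open whether a better rule, better exploration or more training would suffice. We determine the exact limit of all algorithms that learn from the agents' individual Q-functions in self-play.

In symmetric zero-sum games with $N$ agents per team, two actions per agent and payoffs in $[-1,1]$, the smallest expected exploitability that such an algorithm can guarantee is exactly $1-1/A(N,3)$. Here $A(N,3)$ is the size of the largest binary single-error-correcting code of length $N$. The value is $0$ for two agents, $1/2$ for three and $143/144$ for eleven. The lower bound holds even when the exact self-play Q-functions of every policy are given. The reason is that any symmetric zero-sum game with $A(N,3)$ strategies can be planted without changing a single self-play Q-value. The same construction gives the optimal exponent, up to constants, of the probability that self-play finds an $\varepsilon$-global NE for small $\varepsilon\ge 2^{-N/20}$. It also gives the asymptotically exact number of deterministic opponents that cross-play requires.

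## 1 Introduction

In decentralized self-play, a team plays against a copy of itself, and each agent updates its policy from the expected payoffs of its own actions. This procedure may stop at a *local* NE, where no single agent can gain. The goal is a *global* NE, which no opposing team can exploit.

Xu, Liang, Yu, Wang and Wu [1] prove two theorems about this gap in a particular game with $N$ binary agents per team. First, every "preference preserving" update rule misses the global NE with probability $1-e^{-\Omega(N)}$ from a random initialization. Second, training against either of two fixed opponents strictly enlarges the set of successful initializations. They attribute the failure largely to agents seeing only their own Q-functions, and they design Fictitious Cross-Play (FXP) accordingly. However, these theorems concern particular dynamics. They allow the possibility that the self-play Q-functions contain enough information and the usual rules merely use it badly.

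In this work, we show that the information is missing, and we measure how much. We keep the setting of symmetric games with binary agents and normalize payoffs to $[-1,1]$. The algorithm receives the exact self-play Q-functions of *every* policy. It has unlimited computation and may output any correlated team strategy. Our main result is that its optimal worst-case expected exploitability is

$$1-\frac1{A(N,3)} .$$

The hard games have one joint action that beats all others with the largest possible payoff.

We first give a simple game in which all self-play Q-values vanish, while replicator dynamics against any fixed fully mixed policy reach a global NE almost surely. Then we characterize what self-play observes and hide an arbitrary game on an error-correcting code. Finally, we derive the exact value above and three further limits:

- For large $N$ and $2^{-N/20}\le\varepsilon\le1/200$, the best worst-case probability of reaching exploitability $\varepsilon$ is $\exp(-\Theta(N^2/\varepsilon^2))$. Blind guessing attains this order.
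- Even with unlimited self-play, a fixed expected exploitability $\varepsilon\in(0,1)$ takes $(1+o(1))N/\kappa(\varepsilon)$ deterministic cross-play opponents in the worst case. Here $\kappa(\varepsilon)$ is the capacity of the binary symmetric channel with error probability $(1-\varepsilon)/2$.
- If up to $k$ agents may deviate jointly, the exact value becomes $1-1/A(N,2\lceil k/2\rceil+1)$.

## 2 Related Work

The closest work is [1] and its journal version [2]. Kalogiannis et al. [3] show that several gradient methods fail to converge in two-team games. Anagnostides et al. [4, 5] prove PPAD-hardness of symmetric and of general Nash equilibria in such games, which conditionally rules out efficient dynamics. Those results concern specific algorithms or running time. Ours are unconditional and hold for unlimited running time. Liu et al. [6] enlarge the set of joint deviations that a team considers, and Section 6.4 quantifies what deviations of bounded size can reveal. Lower bounds for the double oracle algorithm underlying PSRO [7, 8] count best-response iterations, which is a different resource.

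We borrow several ideas. The statistics in Theorem 3 are degree-one Fourier coefficients, known as Chow parameters [9]. The upper bound in Theorem 5 uses the Motzkin–Straus theorem [10]. Theorem 6 uses sparse strategies [11, 12] and the hidden-support idea of Daskalakis and Papadimitriou [13]. They bound the success probability of oblivious guessing in $n\times n$ bimatrix games by $n^{-\Omega(\log n)}$, and our symmetric zero-sum construction also recovers the factor $1/\varepsilon^2$ in the exponent.

The algorithm in Theorem 7 is due to Grigoriadis and Khachiyan [14]. The matching lower bound plants a biased row, as is standard in online learning [15]. Queries to arbitrary mixed opponents form a stronger model with faster rates [16]. The conserved quantity in the proof of Theorem 2 is analogous to one for deep linear networks [17].

## 3 Preliminary

### 3.1 Team Games

Each team has $N$ agents and joint action set $X=\{0,1\}^N$. A *game* is a function $U:X\times X\to[-1,1]$ with $U(x,y)=-U(y,x)$, extended bilinearly to distributions. A *policy* $\pi$ is a product distribution on $X$, and we write $p_i=\pi_i(1)$. A *team strategy* $\sigma$ is any distribution on $X$, such as a population with a meta-policy. Its *exploitability* is

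$$e_U(\sigma)=\max_{x\in X}U(x,\sigma)\in[0,1].$$

This is half the team exploitability of $(\sigma,\sigma)$ in [1]. We call $\sigma$ a *global NE* if $e_U(\sigma)=0$, and an *$\varepsilon$-global NE* if $e_U(\sigma)\le\varepsilon$. We use the same notation for antisymmetric games on other finite sets.

### 3.2 Self-Play

As in [1], the Q-function of agent $i$, when the team plays $\pi$ against $\mu$, is

$$Q_i^{\pi,\mu}(a)=U([a,\pi_{-i}],\mu).$$

**Definition 1 (Self-play algorithm).** The *self-play data* of $U$ are the values $Q_i^{\pi,\pi}(a)$ for all policies $\pi$, agents $i$ and actions $a$. A *self-play algorithm* is any randomized map from self-play data to team strategies.

The first theorem of [1] is proved for updates driven by these values. Our definition also allows restarts, arbitrary exploration, unbounded memory and communication between agents. It does not cover learners that record joint actions together with their payoffs. Opponents other than the current policy are treated in Sections 6.3 and 6.4.

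The *minimax exploitability* of a class of algorithms is $\inf_{\mathrm{alg}}\sup_U\mathbb E\,e_U(\sigma)$, where $\sigma$ is the output.

### 3.3 Codes

Let $d$ denote Hamming distance, and let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. A *code of distance $r$* is a subset of $X$ whose distinct elements are at distance at least $r$. Its largest possible size is $A(N,r)$. Shortened Hamming codes and sphere packing give [18]

$$\frac{2^N}{2N}\le A(N,3)\le\frac{2^N}{N+1}.$$

## 4 A Motivating Example

Let $N=3b$ and split the agents into three blocks of size $b$. Write $d_j$ for Hamming distance within block $j$. For a target $z\in X$, define

$$U^z=U_1U_2U_3,\qquad U_j(x,y)=\operatorname{sgn}\big(d_j(y,z)-d_j(x,z)\big).$$

A product of three antisymmetric functions is antisymmetric, so $U^z$ is a game. The joint action $z$ never loses and is therefore a global NE.

### 4.1 Learning by Self-Play

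A deviation by one agent affects only one factor. In self-play, the other two factors have mean zero.

**Theorem 1.** *Every self-play Q-value of $U^z$ is zero. For every self-play algorithm, there is a $z$ for which its expected exploitability in $U^z$ is at least $(1-2^{-b})^3$.*

All proofs are in Appendix A.

### 4.2 Learning Against a Fixed Opponent

**Theorem 2.** *Fix $z$ and any fully mixed policy $\mu$. In $U^z$, the replicator dynamics*

$$\dot p_i=p_i(1-p_i)\big(Q_i^{\pi,\mu}(1)-Q_i^{\pi,\mu}(0)\big)$$

*converge to a global NE from Lebesgue-almost every initial policy.*

Under self-play the same dynamics never move, and no fully mixed policy is a global NE. So the enlargement of the good initialization set observed in [1] can be as large as possible, from measure zero to full measure.

## 5 Method

### 5.1 What Self-Play Observes

In self-play, the probability of an outcome $(x,y)$ depends only on the integer vector $s=x+y\in\{0,1,2\}^N$. For each $i$ with $s_i=1$, define

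$$\Gamma_i(s)=\sum_{(x,y):\,x+y=s}(x_i-y_i)\,U(x,y).$$

**Theorem 3.** *Two games have the same self-play data if and only if all their values $\Gamma_i(s)$ agree. These $N3^{N-1}$ linear forms in $U$ are linearly independent. They determine $U(x,y)$ whenever $d(x,y)\le2$.*

A game has $2^{N-1}(2^N-1)$ free payoffs. For $N\le2$, self-play determines all of them. For $N=3$, it observes 27 of the 28 dimensions, and the missing direction is the game of Section 4.

### 5.2 Hiding a Game on a Code

Let $C$ be a code of distance 3, and let $G:C\times C\to[-1,1]$ be antisymmetric. We place $G$ on the codewords and make every other joint action lose to them. We then cancel the trace of each payoff $G(c,c')$ using neighbors of $c$ and $c'$:

$$
U_G(x,y)=\begin{cases}
G(x,y) & x,y\in C,\\
1 & x\in C,\ y\notin C,\\
-1 & x\notin C,\ y\in C,\\
-\dfrac{G(c,c')}{d(c,c')-2} & (x,y)=(c^{\oplus i},c'^{\oplus i})\text{ with } c,c'\in C,\ c_i\ne c'_i,\\
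0&\text{otherwise.}
\end{cases}
$$

Let $\sigma_C$ be $\sigma$ conditioned on $C$, taken to be uniform if $\sigma(C)=0$.

**Theorem 4.** *The function $U_G$ is a game with the following properties.*

1. *Its self-play data do not depend on $G$.*
2. *Every team strategy satisfies $e_{U_G}(\sigma)=1-\sigma(C)+\sigma(C)\,e_G(\sigma_C)\ge e_G(\sigma_C)$.*
3. *Each column $U_G(\cdot,y)$ is determined by one column of $G$, whose index depends only on $y$.*

The construction is optimal in size. By Theorem 3, any set of joint actions whose mutual payoffs can be varied freely without changing the self-play data must be a code of distance 3.

## 6 Limits of Self-Play and Cross-Play

### 6.1 Exploitability

**Theorem 5.** *For every $N\ge1$, the minimax exploitability of self-play algorithms is exactly $1-1/A(N,3)$. A deterministic algorithm attains it. The lower bound holds even among games in which some joint action $z$ satisfies $U(z,y)=1$ for all $y\ne z$.*

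Table 1 lists the first values, using known code sizes [18, 19].

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| Value | 0 | 1/2 | 1/2 | 3/4 | 7/8 | 15/16 | 19/20 | 39/40 | 71/72 | 143/144 |

*Table 1: Minimax exploitability of self-play with $N$ binary agents per team.*

### 6.2 Success Probability

The first theorem of [1] measures failure by a probability. Let

$$P(N,\varepsilon)=\sup_{\mathrm{alg}}\inf_U\Pr[e_U(\sigma)\le\varepsilon],$$

where the supremum is over self-play algorithms.

**Theorem 6.** *There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and $2^{-N/20}\le\varepsilon\le1/200$,*

$$2^{-N\lceil 2N/\varepsilon^2\rceil}\le P(N,\varepsilon)\le2^{-cN^2/\varepsilon^2}.$$

*The lower bound is achieved by an algorithm that ignores the game.*

In the worst case, the exponent $N$ of [1] thus improves to $N^2/\varepsilon^2$ for all self-play algorithms. No higher order holds for this class.

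### 6.3 The Size of the Counter Population

We now give the algorithm the self-play data and let it adaptively choose $T$ *deterministic* opponents $y_1,\dots,y_T\in X$. After choosing $y_t$, it learns the entire column $U(\cdot,y_t)$. These data determine the Q-functions against every mixture of the current policy and the chosen opponents. The model therefore includes FXP-style training with deterministic frozen opponents, under any self-play ratio and any meta-solver. Let $V(N,T)$ be its minimax exploitability.

Define

$$\kappa(\theta)=\tfrac{1+\theta}2\log_2(1+\theta)+\tfrac{1-\theta}2\log_2(1-\theta),$$

which increases from 0 to 1 on $[0,1]$. Set $\theta^*(\tau)=\kappa^{-1}(\min\{1,1/\tau\})$.

**Theorem 7.** *For all $N,T\ge1$, we have $V(N,T)\le\theta^*(T/N)$, and this bound is achieved without self-play data. For every fixed $\tau>0$,*

$$\lim_{N\to\infty}V(N,\lfloor\tau N\rfloor)=\theta^*(\tau).$$

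With at most $N$ such opponents, the worst-case exploitability still tends to 1. Reaching a small fixed $\varepsilon$ takes about $(2\ln2)N/\varepsilon^2$ of them. Unlimited self-play does not change the leading constant.

### 6.4 Coalitions and Nearby Opponents

An algorithm is *$k$-local* if its data are the values $U(\pi,\mu)$ for all policies $\pi,\mu$ that differ in at most $k$ agents. Self-play is the case $k=1$.

An algorithm is *$(\delta,\gamma)$-near* if its data are the values $U(\pi,\mu)$ for all policies with $\sum_i|\pi_i(1)-\mu_i(1)|\le\delta N$, each up to an adversarial additive error of at most $e^{-2\gamma^2N}$. This models play against checkpoints that remain close to the learner.

**Theorem 8.** *(a) For $k\ge1$, the minimax exploitability of $k$-local algorithms is exactly $1-1/A(N,2\lceil k/2\rceil+1)$.*

*(b) Let $\delta,\gamma>0$, and let $r\ge(\delta+\gamma)N$ be an even integer. The minimax exploitability of $(\delta,\gamma)$-near algorithms is at least $1-1/A(N,r+1)$.*

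Even joint deviations by $N-2$ agents leave a value of at least $1/2$. For fixed $\delta+\gamma<1/2$ and the smallest admissible $r$, the Gilbert–Varshamov bound [18] makes the lower bound in (b) equal to $1-2^{-\Omega(N)}$.

## 7 Conclusion

In symmetric two-team games with at least three binary agents per team, per-agent Q-functions in self-play do not determine a global NE. The resulting worst-case loss is exactly $1-1/A(N,3)$. Some further source of information, such as the cross-play of [1], is therefore necessary for every update rule.

Our hard games distinguish between agents, unlike the homogeneous example of [1]. Our count of opponents applies to deterministic ones, and we leave the corresponding count for mixed product opponents open.

## Appendix A: Full Proofs

**Lemma 1.** *In self-play, $Q_i^{\pi,\pi}(1)=(1-p_i)g_i$ and $Q_i^{\pi,\pi}(0)=-p_ig_i$, where*

$$g_i=\frac12\sum_{s:\,s_i=1}\Gamma_i(s)\prod_{j\ne i}p_j^{s_j}(1-p_j)^{2-s_j}.$$

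*Proof.* Let $M(a,a')=U([a,\pi_{-i}],[a',\pi_{-i}])$. This $2\times2$ matrix is antisymmetric, so the two Q-values are $(1-p_i)M(1,0)$ and $-p_iM(1,0)$.

In $M(1,0)$, a pair $(x,y)$ with $x_i=1$, $y_i=0$ and $x+y=s$ has probability $\prod_{j\ne i}p_j^{s_j}(1-p_j)^{2-s_j}$. By antisymmetry, the payoffs of these pairs sum to $\Gamma_i(s)/2$. Hence $M(1,0)=g_i$. ∎

**Lemma 2.** *From the payoffs $U(x,y)$ with $d(x,y)\le r$, one can compute a team strategy with exploitability at most $1-1/A(N,r+1)$.*

*Proof.* Let $\bar U(x,y)=U(x,y)$ if $d(x,y)\le r$, and $\bar U(x,y)=1$ otherwise. Choose $\sigma$ to minimize $\max_x\bar U(x,\sigma)$. Since $U\le\bar U$, the minimax theorem gives

$$e_U(\sigma)\le\max_\nu\min_{\sigma'}\bar U(\nu,\sigma')\le\max_\nu\bar U(\nu,\nu)=\max_\nu\Pr_{x,y\sim\nu}[d(x,y)>r].$$

In the last step, the nearby payoffs cancel by antisymmetry.

The Motzkin–Straus theorem [10] states that, in a graph with clique number $\omega$, the largest probability that two i.i.d. random vertices are adjacent is $1-1/\omega$. The graph joining points at distance greater than $r$ has clique number $A(N,r+1)$. ∎

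### Proof for Theorem 1

Under product policies the blocks are independent, so $U^z(\pi',\pi)=\prod_jU_j(\pi',\pi)$. If $\pi'=[a,\pi_{-i}]$, the two factors whose blocks do not contain $i$ equal $U_j(\pi,\pi)=0$. All self-play Q-values therefore vanish, and the law of the output does not depend on $z$.

We have $U^z(z,y)=1$ if $y$ differs from $z$ in every block, and $U^z(z,y)=0$ otherwise. For uniform $z$, this gives

$$\mathbb E\,e_{U^z}(\sigma)\ge\mathbb E\,U^z(z,\sigma)=(1-2^{-b})^3.\qquad∎$$

### Proof for Theorem 2

Relabel the actions so that $z=\mathbf 1$. Let $f_j=U_j(\pi,\mu)$, viewed as a function of the probabilities in block $j$. Since $\mu$ is fully mixed, $f_j(\mathbf0)<0<f_j(\mathbf1)$.

For $i$ in block $j$, let $a$ count the ones played by the other learners in that block, and let $a'$ count the ones played by the opponent in that block. Then $\partial_if_j=\Pr[a'\in\{a,a+1\}]$. This lies in $[c_\mu,1]$ for some $c_\mu>0$ that does not depend on $\pi$.

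*One block.* Consider the flow $dp_i/ds=p_i(1-p_i)\partial_if_j$ on $(0,1)^b$. Every logit increases at a rate in $[c_\mu,1]$. Each orbit thus runs from $\mathbf0$ at $s=-\infty$ to $\mathbf1$ at $s=+\infty$, and $f_j$ has positive derivative along it.

Parametrize the orbit through the initial point so that $f_j=0$ at $s=0$. Let $\alpha_j(s)$ be the value of $f_j$ along this orbit, and put $I_j(s)=\int_0^s\alpha_j$. Then $I_j\ge0$, it vanishes only at $0$, and it tends to infinity as $|s|\to\infty$.

By the implicit function theorem, the value of $I_j$ at the initial point is a smooth function of that point. Its derivative along the flow is $f_j$, which is nonzero off a null set. Its level sets are therefore null. By Fubini's theorem, the three initial values $I_1,I_2,I_3$ are distinct for almost every initial policy. Assume this, and suppose without loss of generality that $I_1$ is the smallest.

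*All blocks.* The learner's payoff is $f_1f_2f_3$. So each block moves along its own orbit, with

$$\dot s_1=\alpha_2\alpha_3,\qquad \dot s_2=\alpha_1\alpha_3,\qquad \dot s_3=\alpha_1\alpha_2.$$

Each $I_j(s_j)$ has time derivative $\alpha_1\alpha_2\alpha_3$. Hence $I_2-I_1$ and $I_3-I_1$ are positive constants. It follows that $s_2$ and $s_3$ keep their signs $\zeta_2,\zeta_3$ and stay bounded away from zero.

Thus $\dot s_1$ has sign $\zeta_1=\zeta_2\zeta_3$ and is bounded away from zero. So $I_1\to\infty$, then $I_2,I_3\to\infty$, and $s_j\to\zeta_j\infty$ for every $j$.

The limit $x^*$ is all ones in the blocks with $\zeta_j=1$ and all zeros in the others. Hence $\zeta_jU_j(x^*,y)\ge0$ for all $y$. Since $\zeta_1\zeta_2\zeta_3=1$, we obtain $U^z(x^*,y)\ge0$ for all $y$, so $x^*$ is a global NE. ∎

### Proof for Theorem 3

By Lemma 1, the self-play data and the polynomials $g_i=Q_i^{\pi,\pi}(1)-Q_i^{\pi,\pi}(0)$ determine each other. The polynomials $(1-p)^2$, $p(1-p)$ and $p^2$ are linearly independent, and so are their tensor products. Hence the $g_i$ and the $\Gamma_i(s)$ determine each other.

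Fix $s$ and $j$ with $s_j=1$. Consider the game equal to $x_j-y_j$ when $x+y=s$, and zero elsewhere. It has $\Gamma_j(s)\ne0$, while every other form vanishes on it. This proves linear independence.

Finally, suppose $d(x,y)=d\in\{1,2\}$. For pairs with $x'+y'=x+y$, the inner product $\langle x-y,x'-y'\rangle$ equals $d$ at $(x,y)$, equals $-d$ at $(y,x)$, and is zero otherwise. Therefore

$$\sum_{i:\,x_i\ne y_i}(x_i-y_i)\,\Gamma_i(x+y)=2d\,U(x,y).\qquad∎$$

### Proof for Theorem 4

A neighbor of a codeword is not a codeword and is adjacent to no other codeword. So the cases defining $U_G$ are disjoint, and in the fourth case $(x,y)$ determines $(c,c',i)$. Antisymmetry is immediate, and $|U_G|\le1$ because $d(c,c')\ge3$.

*(1)* Let $U_0$ be the game obtained from $G=0$. The difference $U_G-U_0$ is a sum over ordered pairs $(c,c')$ of distinct codewords. With $d=d(c,c')$, the corresponding summand equals $G(c,c')$ at $(c,c')$. It equals $-G(c,c')/(d-2)$ at the $d$ pairs $(c^{\oplus i},c'^{\oplus i})$ with $c_i\ne c_i'$, and is zero elsewhere.

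All these pairs have the same sum $s=c+c'$. Flipping coordinate $i$ reverses the sign of $x_j-y_j$ only when $i=j$. For each $j$ with $s_j=1$, the summand therefore contributes

$$(c_j-c'_j)\,G(c,c')\left(1-\frac{(d-1)-1}{d-2}\right)=0$$

to $\Gamma_j(s)$. It contributes to no other form. Theorem 3 gives the claim.

*(2)* A codeword $c$ earns $1-\sigma(C)+\sigma(C)G(c,\sigma_C)$ against $\sigma$. Any other joint action earns at most $1-2\sigma(C)$. Both claims follow from $0\le e_G\le1$.

*(3)* If $y$ equals or is adjacent to a codeword $c'$, its column involves only $G(\cdot,c')$. Otherwise its column does not involve $G$. ∎

### Proof for Theorem 5

The upper bound follows from Theorem 3 and Lemma 2 with $r=2$.

For the lower bound, take $|C|=A(N,3)$. For $z\in C$, let $G_z(z,c)=1=-G_z(c,z)$ for all $c\ne z$, and let the other entries be zero. Then $U_{G_z}(z,y)=1$ for every $y\ne z$, so

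$$e_{U_{G_z}}(\sigma)\ge1-\sigma(z).$$

By Theorem 4, the law of the output $\sigma$ does not depend on $z$. Some $z\in C$ therefore has $\mathbb E\,\sigma(z)\le1/|C|$. ∎

### Proof for Theorem 6

*Guessing.* Draw $K=\lceil2N/\varepsilon^2\rceil$ independent samples from a global NE. By Hoeffding's inequality and a union bound, their empirical distribution has exploitability above $\varepsilon$ with probability at most $2^Ne^{-K\varepsilon^2/2}<1$. So some $K$-tuple of joint actions gives an $\varepsilon$-global NE. A uniform guess finds it with probability at least $2^{-NK}$.

*Test vectors.* Let $h$ be the largest power of two with $h\le1/(6912\varepsilon^2)$, so that $4\le h\le2^{N/10}$. Put $\ell=\lfloor N/4\rfloor$ and $m=\ell h$.

Let $r\in\{\pm1\}^h$ be a random vector with 4-wise independent uniform coordinates and at most $h^4$ possible values. To obtain one, evaluate a random polynomial of degree at most 3 at all points of $\mathbb F_h$ and keep one bit of each value. Let $R\subseteq\{\pm1\}^m$ consist of all vectors $(\pm r,\dots,\pm r)$, over all values of $r$ and all choices of the $\ell$ signs. Then $|R|\le2^\ell h^4\le2^{0.65N}$.

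For $v\in\mathbb R^h$ and $Z=\langle r,v\rangle$, we have $\mathbb EZ^2=\|v\|_2^2$ and $\mathbb EZ^4\le3\|v\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3h}$. Choosing the best sign in each block, we obtain

$$\max_{\rho\in R}\langle\rho,v\rangle\ge\frac{\|v\|_1}{\sqrt{3h}}\qquad\text{for all }v\in\mathbb R^m.\tag{1}$$

*The hidden game.* Partition a code of distance 3 and size $A(N,3)$ into one element $g$, a copy of $R$, and a pool $D$. For large $N$, we have $|D|\ge2^N/(4N)$ and $m/|D|\le2^{-N/2}$.

Choose a uniformly random $m$-subset $S\subseteq D$, and identify it with $\{1,\dots,m\}$ in lexicographic order. Write $\bar\rho$ for the mean of the coordinates of $\rho$. For $i\in S$, $j\in D\setminus S$ and $\rho\in R$, set

$$G(i,g)=G(i,j)=G(g,\rho)=1,\qquad G(\rho,i)=\frac{\rho_i-\bar\rho}2.$$

Extend $G$ antisymmetrically, and set the remaining entries to zero.

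Suppose $e_G(\nu)\le\varepsilon$, and let $u$ be uniform on $S$. Deviating to $u$ and to $g$ gives, respectively,

$$\nu(g)+\nu(D\setminus S)\le\varepsilon,\qquad\nu(R)-\nu(S)\le\varepsilon.$$

Hence $\nu(S)\ge1/3$. Let $w$ be $\nu$ conditioned on $S$. Deviating to $\rho$ gives

$$\tfrac12\nu(S)\langle\rho,w-u\rangle-\nu(g)\le\varepsilon,$$

so $\langle\rho,w-u\rangle\le12\varepsilon$ for every $\rho\in R$. By (1), $\|w-u\|_1\le12\varepsilon\sqrt{3h}\le1/4$.

At least $m/2$ elements of $S$ therefore have $w_i\ge1/(2m)$. They all lie in the set $L=\{c:\nu(c)\ge1/(6m)\}$, which has at most $6m$ elements.

*Counting.* Run any self-play algorithm on $U_G$ and put $\nu=\sigma_C$. By Theorem 4, $L$ is independent of $S$, and success requires $|S\cap L|\ge m/2$. A fixed set of size $m/2$ lies in $S$ with probability at most $(m/|D|)^{m/2}$. The success probability, averaged over $S$, is thus at most

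$$2^{6m}(m/|D|)^{m/2}\le2^{6m-Nm/4}.$$

Since $m\ge\lfloor N/4\rfloor/(13824\varepsilon^2)$, the claim follows. ∎

### Proof for Theorem 7

*Upper bound.* The case $T\le N$ is trivial. Otherwise, let $\theta=\theta^*(T/N)$ and $\lambda=\operatorname{artanh}\theta$. Following [14], let

$$w_t(x)=\exp\Big(\lambda\sum_{s\le t}U(x,y_s)\Big),\qquad\Phi_t=\sum_xw_t(x).$$

Draw $y_{t+1}$ from $w_t/\Phi_t$, and output the empirical distribution $\sigma$ of $y_1,\dots,y_T$. By antisymmetry,

$$\mathbb E[\Phi_{t+1}\mid y_1,\dots,y_t]=\Phi_t\;\mathbb E_{x,y\sim w_t/\Phi_t}\cosh\big(\lambda U(x,y)\big)\le\Phi_t\cosh\lambda.$$

Since $\Phi_0=2^N$ and $\Phi_T\ge e^{\lambda Te_U(\sigma)}$, Jensen's inequality gives

$$\lambda T\,\mathbb E\,e_U(\sigma)\le N\ln2+T\ln\cosh\lambda=\lambda T\theta.$$

The equality uses $\kappa(\theta)\ln2=\lambda\theta-\ln\cosh\lambda$ and $T\kappa(\theta)=N$.

*Lower bound.* Let $T=\lfloor\tau N\rfloor$ and fix $0<\theta<\theta'<\theta^*(\tau)$, so that $\tau\kappa(\theta')<1$. Take $|C|=n=A(N,3)$. By Theorem 4, it suffices to consider algorithms that query $T$ distinct columns of $G$ and output a distribution $\nu$ on $C$. We use a random $G$, so we may assume that the algorithm is deterministic.

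Choose $z\in C$ uniformly. Give each unordered pair of codewords an independent payoff in $\{\pm1\}$. The payoff $G(z,c)$ has mean $\theta$ for $c\ne z$, and payoffs not involving $z$ have mean zero.

To simulate the answers, draw a table $\xi\in\{\pm1\}^{C\times[T]}$. Given $z$, its entries are independent, with mean $\theta$ in row $z$ and mean zero elsewhere. Answer the query $y_t$ with $G(c,y_t)=\xi_{c,t}$ for $c\notin\{y_1,\dots,y_t\}$. The rest of the column is forced by antisymmetry. In this simulation, the queried set $F$ and the output $\nu$ are functions of $\xi$ alone.

Until $z$ is queried, the simulated answers have the true law. We can therefore couple the true and simulated runs so that they agree on the event $z\notin F$. On that event, the entries $G(z,c)$ with $c\notin F\cup\{z\}$ are unrevealed and have conditional mean $\theta$. Put

$$Y=\sum_{t}\nu(y_t)\,\xi_{z,t}+\theta\,\nu(C\setminus F)\le1.$$

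The exploitability of the true output is nonnegative, and it is at least the payoff of $z$ against that output. Its expectation is therefore at least

$$\mathbb E\big[\mathbf 1\{z\notin F\}\,(Y-\theta\nu(z))\big]\ge\mathbb EY-\Pr[z\in F]-\mathbb E\,\nu(z).\tag{2}$$

Let $\hat\theta$ be the empirical mean of row $z$, and let $B$ be the set of rows with that empirical mean. The likelihood $\prod_t(1+\theta\xi_{c,t})$ of the event $z=c$ depends only on the mean of row $c$. So, given $(\xi,\hat\theta)$, the index $z$ is uniform on $B$. Writing $\bar\xi_t=|B|^{-1}\sum_{c\in B}\xi_{c,t}$, we see that (2) is at least

$$\theta-\mathbb E\max_t|\bar\xi_t-\theta|-\mathbb E\min\{1,T/|B|\}-\mathbb E\,|B|^{-1}.\tag{3}$$

As $N\to\infty$, we have $\hat\theta\to\theta$ in probability. Given $\hat\theta$ with $|\hat\theta|\le\theta'$, the variable $|B|-1$ is binomial with mean

$$(n-1)\,2^{-T}\binom T{T(1+\hat\theta)/2}\ge\frac{(n-1)\,2^{-T\kappa(\theta')}}{T+1}.$$

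This grows exponentially in $N$. By Chebyshev's inequality, $T/|B|\to0$ in probability.

Given $(z,\hat\theta,B)$, the rows in $B$ are independent and uniform among sign vectors with mean $\hat\theta$. Hence the conditional expectation of $\max_t|\bar\xi_t-\hat\theta|^2$ is at most $T/|B|$.

All three error variables in (3) are thus bounded and tend to zero in probability. We conclude that $\liminf_N V(N,T)\ge\theta$. Letting $\theta\uparrow\theta^*(\tau)$ completes the proof. ∎

### Proof for Theorem 8

*Lower bounds.* Let $r$ be even, with $r=2\lceil k/2\rceil$ in part (a). Let $C$ be a code of distance $r+1$ and size $A(N,r+1)$. For a pair $(x,y)$, let $D$ be the set of coordinates where they differ. When $|D|>r$, let $S(D)$ consist of the $r+1$ smallest elements of $D$. For $z\in C$, define $U_z=J+W_z$, where

$$J(x,y)=\mathbf1\{|D|\le r\}\big(\mathbf1_C(x)-\mathbf1_C(y)\big),$$

$$W_z(x,y)=\mathbf1\{|D|>r\}\prod_{i\in S(D)}(2z_i-1)(x_i-y_i).$$

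Since $r+1$ is odd, $U_z$ is a game. Moreover, $U_z(z,y)=1$ for all $y\ne z$.

For policies $\pi$ and $\mu$, put $\delta_i=|\pi_i(1)-\mu_i(1)|$ and $\beta_i=\Pr[x_i\ne y_i]\ge\delta_i$. Summing over the possible sets $D$ gives

$$|W_z(\pi,\mu)|\le\sum_{|D|>r}\ \prod_{i\in S(D)}\delta_i\prod_{i\in D\setminus S(D)}\beta_i\prod_{i\notin D}(1-\beta_i).$$

Draw independent uniform variables $v_i\in[0,1]$. Set $D'=\{i:v_i<\beta_i\}$ and $M=\{i:v_i<\delta_i\}$. The term indexed by $D$ equals $\Pr[D'=D,\ S(D)\subseteq M]$. These events are disjoint, so

$$|W_z(\pi,\mu)|\le\Pr[|M|>r].$$

In part (a), at most $k\le r$ of the $\delta_i$ are nonzero, so this probability is zero. In part (b), $\mathbb E|M|\le\delta N$, so Hoeffding's inequality bounds it by $e^{-2\gamma^2N}$.

In both cases, the values $J(\pi,\mu)$ are valid data for every $z\in C$. Averaging $e_{U_z}(\sigma)\ge1-\sigma(z)$ over $z\in C$ proves the lower bounds.

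*Upper bound in (a).* By Lemma 2, it suffices to recover all payoffs at distance at most $2\lceil k/2\rceil$. Deterministic policies give those at distance at most $k$. It remains to treat odd $k$ and $d(x,y)=k+1$.

Pick $j$ with $x_j\ne y_j$. Let agent $j$ play uniformly on both teams, while the other agents follow $x$ and $y$ respectively. These two policies differ in $k$ agents. Their payoff is the average of $U(x,y)$, $U(x^{\oplus j},y^{\oplus j})$ and two payoffs at distance $k$. So the sum $U(x,y)+U(x^{\oplus j},y^{\oplus j})$ is known.

Flip the $k+1$ differing coordinates one at a time, which leads from $(x,y)$ to $(y,x)$. Take the alternating sum of the known quantities along this path. Since $k+1$ is even, it telescopes to $U(x,y)-U(y,x)=2U(x,y)$. ∎
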